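# Reliable Actuator Selection for Linear Time-Invariant Systems: When One Controller Tolerates Multiple Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust actuator selection keeps a linear system controllable after any $f$ actuators fail, but it allows a different feedback law for each failure. We ask when one fixed linear time-invariant controller stabilizes the system under all these failures. We assume a rank condition at the unstable eigenvalues, which for state feedback means that the input matrix has independent columns. We prove that stabilizability after every failure is then sufficient in two cases: when $f\le2$, and, for any $f$, when the unstable eigenvalues have geometric multiplicity one. In the latter case, the smallest actuator sets that admit a single controller are exactly the solutions of a set multicover problem. Sufficiency fails for three faults with multiplicity nine, and for twelve faults with multiplicity two, even with full state measurement and full spark actuation. We decide all but 23 pairs of fault number and multiplicity bound. Under the same rank condition, we also characterize tolerance to arbitrary gain faults by directed graphs without short cycles.

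## I. Introduction

Redundant actuators are installed so that a system can still be regulated after some of them fail. Controllability of each damaged system guarantees a suitable feedback law once the damage is known. Passive fault tolerance asks for more: the same controller must keep the loop stable, without diagnosis or reconfiguration. With $m$ actuators and $f$ faults, it must stabilize $\sum_{k\le f}\binom mk$ plants at once. We investigate when a robust actuator selection is enough for this task.

*Related work:* Olshevsky [1] introduced the minimal controllability problem, and Pequito *et al.* [2] related its robust version to set multicover. Our starting point is the work of Ballotta and Joseph [3], who allow a prescribed input matrix and repeated eigenvalues. Under a full spark assumption, they show that a selection tolerates $f$ faults exactly when each eigenvalue of geometric multiplicity $g$ is covered by $g+f$ actuators. Recent algorithms address fault-tolerant matroid bases [4] and structural controllability [5]. These formulations do not require a common controller.

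That requirement is classical in reliable control. Vidyasagar and Viswanadham [6] treat two controllers in parallel, and Veillette *et al.* [7] allow outages within a preselected subset. Fujita and Shimemura [8] express stability under loop failures through principal minors, a criterion that we use. Gündeş [9] gives designs for particular classes of plants, and Gündeş and Kabuli [10] relate tolerance to one arbitrary fault to a zero diagonal in a closed-loop map.

The closest existence theorem is due to Stoustrup and Blondel [11]. In its actuator form, it says that a detectable plant which is stabilizable from each input admits a controller tolerating one failure. It needs no independence of the inputs.

Periodic or nonlinear controllers can stabilize much more general families of plants [12], [13]. For linear time-invariant (LTI) controllers, simultaneous stabilization is obstructed by theorems on omitted values of analytic functions [14]. Our impossibility proofs belong to this tradition and use a theorem of Cartan [15].

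*Contribution:* We call a selection *robust* if it is stabilizable after every admissible outage, and *reliable* if one LTI controller handles all these outages. Let $G$ be the largest geometric multiplicity of an unstable eigenvalue. Under the rank condition in Assumption 1, we prove the following.

1. Robustness and reliability coincide if $G=1$ or $f\le2$. For any multiplicities, it suffices to cover each unstable eigenvalue of multiplicity $g$ by $fg+1$ actuators that form a full spark frame.
2. The two notions differ for $(f,G)=(3,9)$, for $G=4$ and every $f\ge4$, and for $G=2$ and every $f\ge12$. Thus, they coincide for all multiplicities exactly when $f\le2$, and for all numbers of faults exactly when $G=1$.
3. A stabilizable selection tolerates $f$ arbitrary gain faults exactly when its actuators have a backup graph without cycles of length at most $f$. For one unstable eigenvalue with full spark actuation, optimality of the count $fg+1$ is equivalent to the Caccetta–Häggkvist conjecture.

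We also show that, without the rank condition, the theorem in [11] does not extend to two faults. All results concern existence. We do not bound the order or gain of the controllers.

*Paper organization:* Section II formulates the problem and gives the existence theorems. Section III establishes their limits. Section IV treats gain faults, and Section V draws the consequences for selection algorithms. Section VI concludes.

## II. Reliable Actuator Selection

Consider the system

$$
x(t+1)=Ax(t)+Bu(t)\quad\text{or}\quad \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t), \tag{1}
$$

where $A\in\mathbb R^{n\times n}$ and $B=[b_1\ \cdots\ b_m]\in\mathbb R^{n\times m}$. For $\mathcal S\subseteq[m]$, matrix $B_{\mathcal S}$ collects the selected columns. A *controller* is a real, proper, finite-dimensional LTI system with input $y$. It *stabilizes* a plant if the closed-loop state matrix is asymptotically stable. An *outage* of $\mathcal F\subseteq\mathcal S$ replaces the columns indexed by $\mathcal F$ with zeros. Faults are constant in time, and $f\ge1$ throughout.

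**Definition 1.** A set $\mathcal S$ is *$f$-robust* if $(A,B_{\mathcal S\setminus\mathcal F})$ is stabilizable whenever $|\mathcal F|\le f$. It is *$f$-reliable* if one controller stabilizes $(A,B_{\mathcal S},C)$ under every outage with $0\le|\mathcal F|\le f$.

Every reliable set is robust. So is every feasible set of the robust controllability problem in [3]. We study the problem

$$
\mathcal S^*\in\arg\min_{\mathcal S\subseteq[m]}|\mathcal S|\qquad\text{s.t. }\ \mathcal S\text{ is }f\text{-reliable}. \tag{2}
$$

Let $\Omega$ be the region $|s|\ge1$ in discrete time, or $\operatorname{Re}s\ge0$ in continuous time, together with $\infty$. Let $\Lambda=\sigma(A)\cap\Omega$. We assume $\Lambda\ne\emptyset$, since otherwise no feedback is needed.

For $\lambda\in\Lambda$, denote the geometric multiplicity by $g_\lambda$, so that $G=\max_{\lambda\in\Lambda} g_\lambda$. Multiplying a basis of left eigenvectors by $B$ gives a matrix $W_\lambda\in\mathbb C^{g_\lambda\times m}$. Let $\mathcal T_\lambda$ index its nonzero columns. By the Popov–Belevitch–Hautus (PBH) test, $\mathcal S$ is $f$-robust if and only if

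$$
|\operatorname{supp}(vB_{\mathcal S})|\ge f+1\quad\text{for every left eigenvector }v\text{ of every }\lambda\in\Lambda. \tag{3}
$$

Vectors in $\mathbb C^g$ form a *full spark frame* if any $g$ of them are independent. The *full spark assumption* of [3], restricted to $\Lambda$, requires this of the nonzero columns of each $W_\lambda$. It is automatic if $G=1$, and it turns (3) into the multicover constraints

$$
|\mathcal S\cap\mathcal T_\lambda|\ge g_\lambda+f\qquad\forall\lambda\in\Lambda. \tag{4}
$$

Our existence theorems need the actuators to have independent effects on the output.

**Assumption 1.** For every $\lambda\in\Lambda$,

$$
\operatorname{rk}\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}=n+m .
$$

For $C=I$, this says that $B$ has independent columns. The assumption permits unstable zeros away from $\Lambda$. It is inherited by every selection, and statements about a given $\mathcal S$ need it only for $B_{\mathcal S}$. We therefore take $\mathcal S=[m]$ in the constructions and proofs.

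Let $\mathcal R$ be the ring of real rational functions without poles in $\Omega$. Its *units* are the functions that also have no zeros in $\Omega$. If a disturbance $d$ is added to the command $u$, the *input sensitivity* $\Phi$ is the closed-loop transfer matrix from $d$ to $u+d$. The next lemma adapts standard factorization arguments [8], [16].

**Lemma 1.** (a) *If a controller stabilizes (1), then $\Phi\in\mathcal R^{m\times m}$, $\Phi(\infty)=I$, and*

$$
(sI-A)^{-1}B\,\Phi(s)\in\mathcal R^{n\times m}. \tag{5}
$$

*For a real diagonal matrix $\Delta$, this controller stabilizes $(A,B\Delta,C)$ if and only if $\det\big(I+(I-\Delta)(\Phi-I)\big)$ is a unit. In particular, it tolerates the outage of $\mathcal F$ if and only if*

$$
\chi_{\mathcal F}\doteq\det\Phi_{\mathcal F\mathcal F}\ \text{ is a unit}. \tag{6}
$$

(b) *Let $(A,B)$ be stabilizable and let Assumption 1 hold. There is $q\in\mathcal R$, with $q(\infty)=0$ and no zero in $\Lambda$, such that every $\Phi\in I+q\mathcal R^{m\times m}$ satisfying (5) is the input sensitivity of a stabilizing controller.*

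*Proof.* See Appendix I. ∎

Condition (5) suggests a design. For each unstable mode, assign to each actuator a few backups that compensate its error. A short cycle of backups is harmful, since all its members may fail together. Short cycles are easily avoided for one mode, but the assignments of different modes can combine into new ones.

Algorithm 1 resolves this conflict by using one order of the actuators for all modes. It scales the compensation so that one step against this order outweighs any $f-1$ steps along it. We write $h\equiv_\lambda h'$ if $h-h'=O((s-\lambda)^n)$ near $\lambda$. Conjugate eigenvalues receive the same indices and conjugate polynomials.

> **Algorithm 1: Reliable controller**
>
> **Input:** For each $\lambda\in\Lambda$, indices $j_1<\dots<j_t$, with $t=fg_\lambda+1$, of a full spark frame in $W_\lambda$.
>
> 1. For each $\lambda$, give actuator $j_k$ the height $e^\lambda_{j_k}=k/g_\lambda$ and the backups $j_{k+1},\dots,j_{k+g_\lambda}$, with subscripts modulo $t$. Give every other actuator the height $f+1$ and the backups $j_1,\dots,j_{g_\lambda}$.
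> 2. For each $\lambda$, find a polynomial matrix $M_\lambda$ such that $(sI-A)^{-1}B(I+M_\lambda)$ has no pole at $\lambda$, and $[M_\lambda]_{ij}=0$ unless $i$ is a backup of $j$.
> 3. For $\rho>1$, find $N\in q\mathcal R^{m\times m}$ by Hermite interpolation so that $N_{ij}\equiv_\lambda\rho^{\,e_i^\lambda-e_j^\lambda}[M_\lambda]_{ij}$ for all $\lambda$. Increase $\rho$ until the principal minors of $I+N$ of order at most $f$ are units.
> 4. Find units $D_j\in1+q\mathcal R$ with $D_j\equiv_\lambda\rho^{-e_j^\lambda}$ for all $\lambda$.
>
> **Output:** A controller with input sensitivity $\Phi=\operatorname{diag}(D_j)(I+N)$.

**Theorem 2.** *Let Assumption 1 hold. Suppose that, for each $\lambda\in\Lambda$, the set $\mathcal S$ contains $fg_\lambda+1$ actuators whose columns in $W_\lambda$ form a full spark frame. Then, $\mathcal S$ is $f$-reliable.*

*Proof.* Appendix II shows that Algorithm 1 succeeds. ∎

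The demand $fg_\lambda+1$ exceeds the one in (4) by $(f-1)(g_\lambda-1)$, so it is exact for one-dimensional eigenspaces. For at most two faults, another construction removes both the excess and the full spark requirement.

**Theorem 3.** *Let Assumption 1 hold, and suppose that $G=1$ or $f\le2$. Then, a set of actuators is $f$-reliable if and only if it is $f$-robust.*

*Proof.* For $G=1$, combine (4) and Theorem 2. For $f\le2$, see Appendix III. ∎

Theorem 3 allows arbitrary Jordan blocks and does not need any actuator to stabilize the system alone. It also says that the single controller requires no additional actuators. Transposing the plant and controller gives the corresponding statements for sensors.

## III. Limits of Reliable Actuator Selection

Theorem 3 may suggest that robustness always implies reliability under Assumption 1. This is false, even for state feedback and within the class for which [3] proves the multicover equivalence.

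**Theorem 4.** *Let $(f,g)=(3,9)$, or $f\ge4$ and $g=4$, or $f\ge12$ and $g=2$. There is a system with the following properties.*

1. *Matrix $A$ is diagonal with multiplicities at most $g$, matrix $B$ has independent columns, and $C=I$.*
2. *The full spark assumption holds at every eigenvalue.*
3. *The system is controllable after any outage of at most $f$ actuators.*
4. *No set of actuators is $f$-reliable, in either continuous or discrete time.*

*Proof.* See Appendix IV. ∎

The theorem excludes controllers of every order. The obstruction comes from polynomial identities among principal minors of order at least three. By (6), the terms of these identities have no zeros, and Cartan's theorem then bounds some of their ratios. Ramsey's theorem gives a group of actuators on which these bounds hold uniformly. An unstable mode supported on that group violates them. The resulting systems are very large.

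**Corollary 5.** *Among systems satisfying Assumption 1, robustness implies reliability for a given $f$ and all multiplicities if and only if $f\le2$. It does so for a given bound on $G$ and all $f$ if and only if that bound is one.*

*Proof.* Combine Theorems 3 and 4. ∎

Table I shows the full picture, including the 23 pairs that we leave undecided.

**Table I.** Does $f$-robustness imply $f$-reliability under Assumption 1?

| Bound on $G$ | $1$ | $2$ or $3$ | $4$ to $8$ | $\ge9$ |
|---|---|---|---|---|
| $f\le2$ | Yes | Yes | Yes | Yes |
| $f=3$ | Yes | Open | Open | No |
| $4\le f\le11$ | Yes | Open | No | No |
| $f\ge12$ | Yes | No | No | No |

Assumption 1 cannot be dropped from Theorem 3, even if both $G=1$ and $f=2$.

**Proposition 6.** *For every $m\ge3$ and all sufficiently large $a$, the scalar system $x(t+1)=ax(t)+u_1(t)+\dots+u_m(t)$, $y=x$, has no $2$-reliable set.*

*Proof.* See Appendix V. ∎

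Each actuator alone controls this system. Hence, the hypothesis of [11] does not suffice for two faults.

## IV. Actuator Selection Under Gain Faults

A faulty actuator may also attenuate, amplify, or reverse its command. We call $\mathcal S$ *$f$-gain-reliable* if one controller stabilizes $(A,B_{\mathcal S}\Delta,C)$ for every real diagonal $\Delta$ that differs from $I$ in at most $f$ entries.

Let $\mathcal X_{\rm s}$ be the stable invariant subspace of $A$. A digraph on $\mathcal S$ is a *backup graph* if

$$
b_j\in\mathcal V_j\doteq\mathcal X_{\rm s}+\sum_{i:\,j\to i}\operatorname{span}\{b_i,Ab_i,\dots,A^{n-1}b_i\}\qquad\forall j\in\mathcal S. \tag{7}
$$

**Theorem 7.** *Let Assumption 1 hold. A set $\mathcal S$ is $f$-gain-reliable if and only if $(A,B_{\mathcal S})$ is stabilizable and $\mathcal S$ has a backup graph without directed cycles of length at most $f$. Loops count as cycles of length one.*

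*Proof.* See Appendix VI. ∎

For $f=1$, the absence of loops corresponds to the zero-diagonal condition in [10].

Let $\mu(f,g)$ be the least number of vertices of a nonempty digraph with minimum out-degree at least $g$, no parallel arcs, and no directed cycle of length at most $f$. It is known that

$$
\tfrac12(f+1)(g+1)\le\mu(f,g)\le fg+1. \tag{8}
$$

The lower bound is due to Chvátal and Szemerédi [17]. The upper bound comes from the standard circulant digraph, which we also used in Algorithm 1. The Caccetta–Häggkvist conjecture [18] asserts that the upper bound is always attained.

**Corollary 8.** *Let Assumption 1 hold and let $\Lambda=\{\lambda\}$ with $g_\lambda=g$. Suppose that $m\ge fg+1$ and that all $m$ columns of $W_\lambda$ form a full spark frame. Then, the smallest $f$-gain-reliable set has $\mu(f,g)$ actuators.*

*Proof.* Multiplying (7) by the left eigenvectors shows that column $j$ of $W_\lambda$ is spanned by the columns of its out-neighbors. In a loopless graph, full spark forces at least $g$ out-neighbors. Conversely, any $g$ actuators make the system stabilizable, so out-degree $g$ gives $\mathcal V_j=\mathbb R^n$. Theorem 7 and $\mu(f,g)\le m$ complete the proof. ∎

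For these systems, robustness requires $g+f$ actuators, whereas gain-reliability requires a number of order $fg$.

## V. Algorithms for Reliable Actuator Selection

Theorem 3 removes the controller from problem (2).

**Corollary 9.** *Let Assumption 1 hold. Suppose that $G=1$, or that $f\le2$ and the full spark assumption holds. Then, problem (2) is the set multicover problem with constraints (4), in which each actuator can be chosen once.*

*Proof.* The feasible sets coincide by Theorem 3 and (4). ∎

In these cases, the covering algorithms reviewed in [3] apply unchanged. For instance, on a feasible instance, greedy selection returns a reliable set within a factor $1+\ln|\Lambda|$ of the optimum [19]. For other full spark systems satisfying Assumption 1, demands $g_\lambda+f$ give a lower bound on the optimum. Demands $fg_\lambda+1$, when feasible, give a reliable set.

*Academic example:* Let $A=\operatorname{diag}(2,3,4,5)$, $B=\mathbf 1\mathbf 1^{\mathsf T}-I$, and $C=I$. Matrix $B$ is invertible and each mode is covered by three actuators. By Theorem 3, one controller stabilizes all eleven plants with at most two outages, although no actuator stabilizes the system alone.

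However, no controller tolerates two arbitrary gain faults. Every triple of actuators supports a mode, so by (7) each member of a triple needs a backup within it. Without loops and two-cycles, every triple must be a directed triangle. This is impossible on four vertices.

## VI. Conclusion

Under a rank condition on the plant, a robust actuator selection admits a single LTI controller if there are at most two faults or if the unstable eigenspaces are one-dimensional. For every other pair of fault number and multiplicity bound, apart from 23 undecided pairs, we have given a counterexample. For arbitrary gain faults, the exact condition is the existence of a backup graph without short cycles. Further questions are the open entries of Table I, the least demand between $g+f$ and $fg+1$ that guarantees reliability, and the controller order and gain that reliability requires.

## Appendix I: Proof of Lemma 1

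(a) The plant is strictly proper. Hence, the closed loop has a realization $(A_{\rm c},B_{\rm c},C_{\rm c})$ from $d$ to $u$, and $\Phi=I+C_{\rm c}(sI-A_{\rm c})^{-1}B_{\rm c}$. The matrix in (5) is the transfer matrix from $d$ to $x$, so it is stable.

A fault imposes $d=-(I-\Delta)u$. The resulting characteristic polynomial is

$$
\det(sI-A_{\rm c})\,\det\big(I+(I-\Delta)(\Phi-I)\big).
$$

This proves the criterion. For an outage, the second factor is $\chi_{\mathcal F}$.

(b) Assumption 1 implies detectability. Choose $K$ and $L$ with $A+BK$ and $A+LC$ stable, and define

$$
E=(sI-A-LC)^{-1}B,\qquad Y=I-K(sI-A)^{-1}B,\qquad \psi=\frac{\det(sI-A)}{\det(sI-A-BK)}.
$$

The zeros of $\psi$ in $\Omega$ are the points of $\Lambda$, and $\psi(sI-A)^{-1}$ is stable.

Suppose that $CE(\lambda)z=0$ for some $\lambda\in\Lambda$. Then, $x=E(\lambda)z$ satisfies $Cx=0$ and $(A-\lambda I)x+Bz=0$, so $z=0$. Thus, $CE(\lambda)$ has full column rank.

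The ring $\mathcal R$ is a principal ideal domain [16]. Let $q$ generate the ideal of the $m\times m$ minors of $CE$. Then, $q$ has no zero in $\Lambda$, and $q(\infty)=0$. Combining the adjugates of the square submatrices gives a matrix $Z$ over $\mathcal R$ with $ZCE=qI$.

For a matrix $Q$ over $\mathcal R$, consider the stabilizing controller

$$
s\hat x=A\hat x+Bu-L(y-C\hat x),\qquad u=K\hat x+Q(y-C\hat x).
$$

Since $x-\hat x=Ed$, its input sensitivity is $Y^{-1}(I-KE+QCE)$. It remains to solve

$$
QCE=H,\qquad H\doteq Y\Phi-I+KE.
$$

Matrix $H$ is stable by (5). The identity $(sI-A)E=B+LCE$ gives $H=Y(\Phi-I)+K(sI-A)^{-1}LCE$. Therefore,

$$
qH=[HZ]\,CE,\qquad \psi H=\Big[\psi Y\,\frac{\Phi-I}{q}\,Z+\psi K(sI-A)^{-1}L\Big]CE.
$$

Both bracketed matrices are stable. Since $q$ and $\psi$ have no common zero in $\Omega$, some $\mathcal R$-linear combination of them equals one. The same combination of the bracketed matrices is the required $Q$. ∎

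## Appendix II: Proof of Theorem 2

We use two interpolation facts, here and in Appendices III and VI.

**(I1)** Given polynomials $h_\lambda$, $\lambda\in\Lambda$, that are symmetric under conjugation, there is $h\in q\mathcal R$ with $h\equiv_\lambda h_\lambda$ for all $\lambda$. It can be chosen to depend linearly on the data. Indeed, take $h=qp/p_0$, where $p_0$ is a fixed stable polynomial of degree $n|\Lambda|$, and find $p$ by Hermite interpolation.

**(I2)** Let $h,w\in\mathcal R$ with $w\ne0$. Suppose that $h$ is nonzero at all zeros of $w$ in $\Omega$, and positive at the real ones, where $\infty$ counts as real. Then, $h+w\mathcal R$ contains a unit. This is the parity interlacing theorem of Youla, Bongiorno, and Lu [20]; see also [16].

Set $r=q\psi^n$. Adding multiples of $r$ to the entries of $\Phi$ preserves the conditions of Lemma 1(b), as well as the relations $\equiv_\lambda$. The hypothesis of the theorem implies stabilizability, so that lemma applies.

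*Step 2 is feasible.* Let $\mathcal B$ be the set of backups of $j$ at $\lambda$. By full spark and the PBH test, $[\,sI-A\ \ {-B_{\mathcal B}}\,]$ has full row rank at $\lambda$. It therefore has an analytic right inverse near $\lambda$, which can be chosen real if $\lambda$ is real. We can thus solve

$$
(sI-A)x(s)=b_j+B_{\mathcal B}\,c(s)
$$

analytically near $\lambda$. The first $n$ Taylor terms of $c$ give column $j$ of $M_\lambda$.

*Step 3 terminates.* Fix $\lambda$, write $g=g_\lambda$, and let $i$ be a backup of $j$. With $1\le l\le g$, there are three cases.

- If $j=j_k$ and $i=j_{k+l}$ with $k+l\le t$, then $i>j$ and $e_i^\lambda-e_j^\lambda=l/g\le1$.
- If $j=j_k$ and $i=j_{k+l-t}$, then $e_i^\lambda-e_j^\lambda=(l-t)/g\le1-f-1/g$.
- If $j\notin\{j_1,\dots,j_t\}$, then $e_i^\lambda-e_j^\lambda\le-f\le1-f-1/g$.

No actuator is its own backup, because $g<t$. By the linearity in (I1), as $\rho\to\infty$ we have, uniformly on $\Omega$,

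$$
N_{ii}=0,\qquad N_{ij}=O(\rho)\ \ (i>j),\qquad N_{ij}=O(\rho^{\,1-f-1/G})\ \ (i<j).
$$

Every cycle uses an entry above the diagonal. Hence, the product of the entries along a cycle of length at most $f$ is $O(\rho^{-1/G})$. Decomposing permutations into cycles yields

$$
\det(I+N)_{\mathcal F\mathcal F}=1+O(\rho^{-1/G})\qquad\text{for }|\mathcal F|\le f,
$$

uniformly on $\Omega$. These minors are units for large $\rho$.

*Step 4 is feasible.* By (I1), some function in $1+q\mathcal R$ meets the conditions on $D_j$. Its values at the zeros of $r$ in $\Omega$ are positive. By (I2), adding a multiple of $r$ makes it a unit.

Finally, $\Phi\in I+q\mathcal R^{m\times m}$ and

$$
\Phi\equiv_\lambda(I+M_\lambda)\operatorname{diag}\big(\rho^{-e_j^\lambda}\big)\qquad\forall\lambda\in\Lambda,
$$

so (5) holds. For $|\mathcal F|\le f$, the minor $\chi_{\mathcal F}=\det(I+N)_{\mathcal F\mathcal F}\prod_{j\in\mathcal F}D_j$ is a unit. Lemma 1 completes the proof. ∎

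## Appendix III: Proof of Theorem 3

Let $f\le2$ and let $[m]$ be $f$-robust. For $\lambda\in\Lambda$, let $\Pi_\lambda$ be the orthogonal projector onto $\ker W_\lambda$. If $z^*\Pi_\lambda z=0$, then $z^*$ lies in the row space of $W_\lambda$. By (3), such a vector is zero or has more than $f$ nonzero entries. Hence, the principal minors of $\Pi_\lambda$ of order at most $f$ are positive.

We first extend $\Pi_\lambda$ to a local solution of (5). Since $W_\lambda\Pi_\lambda=0$, there is $X_\lambda$ with $(\lambda I-A)X_\lambda=B\Pi_\lambda$. The matrix $P(s)=[\,sI-A\ \ {-B}\,]$ has an analytic right inverse $P^+(s)$ near $\lambda$. The columns of

$$
\big(I-P^+(s)P(s)\big)\begin{bmatrix}X_\lambda\\ \Pi_\lambda\end{bmatrix}
$$

lie in $\ker P(s)$. Thus, its lower block $\Phi_\lambda$ satisfies $\Phi_\lambda(\lambda)=\Pi_\lambda$, and $(sI-A)^{-1}B\Phi_\lambda$ has no pole at $\lambda$. We make these choices symmetric under conjugation.

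By (I1), there is $\Psi\in I+q\mathcal R^{m\times m}$ with $\Psi\equiv_\lambda\Phi_\lambda$ for all $\lambda$. It satisfies (5). By (I2), we can add multiples of $r$ to its diagonal entries to make them units. These units equal one at $\infty$, so they are positive at all real points of $\Omega$. Taking $\Phi=\Psi$ settles $f=1$.

For $f=2$, fix $i<j$ and let $\delta=\Psi_{ii}\Psi_{jj}-\Psi_{ij}\Psi_{ji}$. If $\Psi_{ij}$ is identically zero, then $\delta$ is already a unit. Otherwise, consider the zeros of $r\Psi_{ij}$ in $\Omega$.

- At a zero of $q$, we have $\delta=1$.
- At $\lambda\in\Lambda$, the value of $\delta$ is a positive minor of $\Pi_\lambda$.
- At a zero of $\Psi_{ij}$, we have $\delta=\Psi_{ii}\Psi_{jj}$. This is nonzero, and positive if the point is real.

By (I2), $\delta-hr\Psi_{ij}$ is a unit for some $h\in\mathcal R$. Replace $\Psi_{ji}$ with $\Psi_{ji}+hr$. This makes the minor on $\{i,j\}$ a unit and changes no other principal minor of order at most two. After treating every pair, we apply Lemma 1. ∎

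## Appendix IV: Proof of Theorem 4

### A. The systems

Let $t=f+g$. Below, we choose matrices $U=U(\varepsilon)\in\mathbb R^{t\times f}$ whose $f\times f$ minors are all nonzero for small $\varepsilon>0$. Let $W\in\mathbb R^{g\times t}$ have the column space of $U$ as its kernel. A nonzero vector in this space has at most $f-1$ zero entries, and hence at least $g+1$ nonzero ones. Thus, the columns of $W$ form a full spark frame.

Let $m$ be large, depending only on $f$. For each $t$-subset $\mathcal T\subseteq[m]$, include a block $\lambda_{\mathcal T}I_g$ in $A$, where the numbers $\lambda_{\mathcal T}>1$ are distinct and independent of $\varepsilon$. The corresponding rows of $B$ equal $W$ on the columns $\mathcal T$, in increasing order, and vanish elsewhere. Add $m$ states with distinct eigenvalues in $(-1,0)$ and input block $I+\mathbf 1\mathbf 1^{\mathsf T}$. Set $C=I$. Properties 1–3 hold by construction and the PBH test.

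We prove property 4 for all sufficiently small $\varepsilon$. If a subset is reliable, so is $[m]$, because the other actuators can receive zero commands. Suppose therefore that, in one of the time domains, $[m]$ is $f$-reliable along a sequence $\varepsilon\to0$.

For $|\mathcal F|=f$, the minors $\chi_{\mathcal F}$ are sequences of zero-free holomorphic functions on the interior of $\Omega$, which is conformally a disc. By (5), $W\Phi_{\mathcal T\mathcal T}(\lambda_{\mathcal T})=0$. Hence, $\Phi_{\mathcal T\mathcal T}(\lambda_{\mathcal T})=UV$ for some $V\in\mathbb R^{f\times t}$ depending on $\mathcal T$ and $\varepsilon$. Identifying $\mathcal T$ with $[t]$ in increasing order, we get

$$
\chi_{\mathcal F}(\lambda_{\mathcal T})=\det U_{\mathcal F}\,\det V_{\mathcal F}\ne0\qquad(\mathcal F\subseteq\mathcal T,\ |\mathcal F|=f), \tag{9}
$$

where $\mathcal F$ selects rows of $U$ and columns of $V$.

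### B. Bounded ratios of minors

We use the following result from [15], in the form stated in [21, Thm. 1.9].

**Cartan's theorem.** *Consider a sequence of tuples $(h_1,\dots,h_p)$ of zero-free holomorphic functions on a disc, with $h_1+\dots+h_p=0$. Call a set $\mathcal C\subseteq[p]$ a C-class if, for some $i\in\mathcal C$, the ratios $h_j/h_i$, $j\in\mathcal C$, are locally uniformly bounded and their sum tends to zero locally uniformly. Then, along a subsequence, either $[p]$ is a C-class or there are two disjoint C-classes.*

By Montel's theorem, the ratios in a C-class converge along a further subsequence. Their limits sum to zero and $h_i/h_i=1$. Thus, some ratio $h_j/h_i$ with $j\ne i$ has a limit that is not identically zero. By Hurwitz's theorem, this limit has no zeros.

Call a monomial $\prod_{\mathcal F}\chi_{\mathcal F}^{\alpha_{\mathcal F}}$, with integer exponents, *tame* if the logarithm of its modulus is bounded on compact sets, uniformly along the sequence. Products and quotients of tame monomials are tame. A monomial with a tame nonzero power is tame. There are countably many monomials, so by a diagonal argument we may assume that any monomial that is tame along a subsequence is tame.

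Let $P$ be a nonzero polynomial in variables $X_{\mathcal F}$, indexed by the $f$-subsets of $[k]$, that vanishes on the principal minors of every $k\times k$ matrix. Evaluate $P$ on any $k$ actuators, identified with $[k]$ in increasing order. By the preceding paragraphs, the quotient of two distinct monomials of $P$ is tame. Color the $k$-set by this pair of monomials. Ramsey's theorem for finite colorings of $k$-sets [22] gives the following.

**(R1)** Every sufficiently large set of actuators has a subset $\mathcal H$, of any prescribed size, such that one quotient $\prod X_{\mathcal F}^{\alpha_{\mathcal F}}$ of two distinct monomials of $P$ is tame on all $k$-subsets of $\mathcal H$. The size required depends only on $P$ and $|\mathcal H|$.

Next, suppose that $\mathcal E\subseteq[k]$ is contained in exactly one set $\mathcal F^*$ with $\alpha_{\mathcal F^*}\ne0$. Assign two candidates in $\mathcal H$ to each element of $\mathcal E$, and one to every other element of $[k]$, so that all $2^{|\mathcal E|}$ choices preserve the order. The *alternating product* of a monomial multiplies its values over these choices, with exponent $+1$ or $-1$ according to the parity of the number of second candidates used. Factors with $\mathcal E\not\subseteq\mathcal F$ cancel in this product. Applying it to the quotient in (R1) proves the following.

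**(R2)** The alternating product of $X_{\mathcal F^*}$ is tame.

### C. The cases $g=4$ and $g=2$

Here $f\ge4$. Given $f+2$ actuators and distinct $a,b\in[f]$, cut the actuators into $f$ consecutive blocks, where blocks $a$ and $b$ have size two and the others have size one. The *$(a,b)$-ratio* is the alternating product of $\chi_{\mathcal F}$ over the four transversals $\mathcal F$ of these blocks.

Color each $(f+2)$-set by the graph on $[f]$ whose edges are the pairs with a non-tame ratio. By Ramsey's theorem, there is a set $\mathcal H_0$, as large as needed, all of whose $(f+2)$-subsets have the same graph $\Gamma$.

*Claim: Every vertex of $\Gamma$ has degree at most two.*

Suppose that $a$ has neighbors $b_1,b_2,b_3$. Partition an interval $[k]$ into consecutive blocks $\mathcal P_1,\dots,\mathcal P_f$, with $|\mathcal P_a|=1000$, $|\mathcal P_{b_l}|=10$, and all other blocks singletons. Let $\Xi$ be the set of the $1000$ transversals of the blocks other than $\mathcal P_a$. Define

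$$
P=\det\big(X_{\{x\}\cup\xi}\big)_{x\in\mathcal P_a,\ \xi\in\Xi}.
$$

This is a nonzero polynomial, since its entries are distinct variables.

We check that $P$ vanishes on principal minors. By continuity, we may assume that the principal submatrix on the singleton blocks is invertible. Let $\Sigma$ be its Schur complement. Up to a common factor, entry $(x,\xi)$ is a $4\times4$ principal minor of $\Sigma$. Expand this minor along row and column $x$. It becomes a linear combination of $\Sigma_{xx}$ and the $900$ products

$$
\Sigma_{xy}\Sigma_{zx},\qquad y,z\in\mathcal P_{b_1}\cup\mathcal P_{b_2}\cup\mathcal P_{b_3},
$$

with coefficients independent of $x$. The $1000\times1000$ matrix therefore has rank at most $901$.

Apply (R1) inside $\mathcal H_0$, with $|\mathcal H|=k+2$. The two monomials correspond to distinct bijections $\pi,\pi':\mathcal P_a\to\Xi$. Choose $x$ with $\pi(x)\ne\pi'(x)$, and choose $y\in\pi(x)\setminus\pi'(x)$. Then, $y\in\mathcal P_{b_l}$ for some $l$. The only set with a nonzero exponent that contains $\{x,y\}$ is $\{x\}\cup\pi(x)$. By (R2), an $(a,b_l)$-ratio in $\mathcal H_0$ is tame. This contradiction proves the claim.

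Now fix a $t$-subset $\mathcal T\subseteq\mathcal H_0$, identify it with $[t]$, and let $\mathcal I=\{1,2,3\}$. We define a set $\mathcal J$, and sets $\mathcal F(i,j)$ for $i\in\mathcal I$ and $j\in\mathcal J$.

- **If $g=4$,** choose $b\ge2$ that is not adjacent to $1$ in $\Gamma$. Set $\mathcal J=\{b+2,b+3,b+4\}$ and $\mathcal F(i,j)=(\mathcal T\setminus(\mathcal I\cup\mathcal J))\cup\{i,j\}$.
- **If $g=2$,** vertices $1$ and $2$ have at most four neighbors in total. One of the five pairs $\{3,4\},\dots,\{11,12\}$, say $\{b,b+1\}$, contains none of them. Set $\mathcal J=\{b+1,b+2,b+3\}$ and $\mathcal F(i,j)=\mathcal T\setminus\{i,j\}$.

For consecutive rows and columns, the quotient

$$
\frac{\chi_{\mathcal F(i,j)}\,\chi_{\mathcal F(i+1,j+1)}}{\chi_{\mathcal F(i,j+1)}\,\chi_{\mathcal F(i+1,j)}}
$$

is a $(1,b)$-ratio in the first case. In the second, it is an $(a,b')$-ratio with $a\in\{1,2\}$ and $b'\in\{b,b+1\}$. It is tame in both cases. Consequently, the six products

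$$
\prod_{i\in\mathcal I}\big|\chi_{\mathcal F(i,\sigma(i))}(\lambda_{\mathcal T})\big|,\qquad\sigma:\mathcal I\to\mathcal J\text{ bijective}, \tag{10}
$$

are within constant factors of one another as $\varepsilon\to0$.

The $3\times3$ matrix $(\det V_{\mathcal F(i,j)})$ is singular. For $g=4$, its entries are the values of a bilinear form on the two-dimensional quotient of $\mathbb R^f$ by the $f-2$ fixed columns of $V$. For $g=2$, the complementary minor identity gives $\det V_{\mathcal F(i,j)}=c(-1)^{i+j}\det[z_i\ z_j]$, where the vectors $z_i\in\mathbb R^2$ are the rows of a basis matrix of $\ker V$. In both cases, the rank is at most two.

Take $U$ to be the Vandermonde matrix with rows $(1,\theta_l,\dots,\theta_l^{f-1})$, where

$$
\theta_l=(l\bmod3)+l\varepsilon,\qquad l\in[t].
$$

This choice does not depend on $b$, and the nodes are distinct for small $\varepsilon>0$. In both cases, Vandermonde's formula gives $\det U_{\mathcal F(i,j)}=\beta_i\gamma_j(\theta_j-\theta_i)$ with nonzero factors $\beta_i,\gamma_j$. By (9),

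$$
\det\left(\frac{\chi_{\mathcal F(i,j)}(\lambda_{\mathcal T})}{\theta_j-\theta_i}\right)_{i\in\mathcal I,\ j\in\mathcal J}=0. \tag{11}
$$

Exactly one bijection $\mathcal I\to\mathcal J$ preserves residues modulo three. Its term in (11) has a denominator of order $\varepsilon^3$. Every other bijection preserves at most one residue, so its denominator has modulus at least a positive constant times $\varepsilon$. The numerators (10) are comparable. One term therefore exceeds the sum of the other five for small $\varepsilon$, which contradicts (11).

### D. The case $(f,g)=(3,9)$

Split $[12]$ into consecutive blocks $\mathcal I,\mathcal J,\mathcal K$ of sizes $6,3,3$. Label the elements of $\mathcal I$ as $i_\pi$, one for each bijection $\pi:\mathcal J\to\mathcal K$.

Choose the rows of $U$ indexed by $\mathcal J\cup\mathcal K$ to represent six generic points of the projective plane. Let $j_1,j_2$ be the first two elements of $\mathcal J$. Let $z_\pi\in\mathbb R^3$ represent the intersection of the lines $j_1\pi(j_1)$ and $j_2\pi(j_2)$. By genericity, this point lies on none of the other seven lines joining $\mathcal J$ to $\mathcal K$. Let row $i_\pi$ of $U$ be $z_\pi+\varepsilon w_\pi$, with fixed generic vectors $w_\pi$.

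Every $3\times3$ minor of $U$ is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$. Hence, it is nonzero for small $\varepsilon>0$. For bijections $\pi,\sigma:\mathcal J\to\mathcal K$, set $d_{\pi\sigma}=\prod_{j\in\mathcal J}|\det U_{\{i_\pi,j,\sigma(j)\}}|$. A bijection $\sigma\ne\pi$ agrees with $\pi$ on at most one of $j_1,j_2$. Therefore, for some $c>0$,

$$
d_{\pi\pi}=O(\varepsilon^2),\qquad d_{\pi\sigma}\ge c\,\varepsilon\quad(\sigma\ne\pi). \tag{12}
$$

A $9\times9$ matrix has $81$ entries and $84$ principal minors of order three. These minors are algebraically dependent, which provides a polynomial $P$ with $k=9$. Apply (R1) with $|\mathcal H|=18$, and choose $\mathcal F^*$ with $\alpha_{\mathcal F^*}\ne0$. Cut $\mathcal H$ into nine consecutive blocks, where the blocks indexed by $\mathcal F^*$ have sizes $6,3,3$ and the others are singletons. Let $\mathcal T=\mathcal I\cup\mathcal J\cup\mathcal K$ be the union of the three large blocks.

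By (R2) with $\mathcal E=\mathcal F^*$, the alternating product of $\chi_{\{i,j,k\}}$ over any $2\times2\times2$ box in $\mathcal I\times\mathcal J\times\mathcal K$ is tame. Define

$$
p_{i\sigma}=\prod_{j\in\mathcal J}\big|\chi_{\{i,j,\sigma(j)\}}(\lambda_{\mathcal T})\big|.
$$

If $i\ne i'$ and $\sigma,\tau$ differ by a transposition, then $p_{i\sigma}p_{i'\tau}/(p_{i\tau}p_{i'\sigma})$ is the modulus of such an alternating product. This quotient is therefore bounded for all $i,i',\sigma,\tau$.

Fix $i'$, and pass to a subsequence on which the same $\pi$ maximizes $p_{i'\sigma}$ over $\sigma$. Then,

$$
p_{i\sigma}=O(p_{i\pi})\qquad\text{for all }i\text{ and }\sigma. \tag{13}
$$

Take $i=i_\pi$. The matrix $(\det V_{\{i,j,k\}})_{j\in\mathcal J,\,k\in\mathcal K}$ is singular, since it comes from a bilinear form on the quotient of $\mathbb R^3$ by column $i$ of $V$. By (9), the six terms of its determinant have moduli $p_{i\sigma}/d_{\pi\sigma}$. By (12) and (13), the term $\sigma=\pi$ exceeds the sum of the others for small $\varepsilon$. This contradiction completes the proof. ∎

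## Appendix V: Proof of Proposition 6

Suppose that $[m]$ is $2$-reliable along a sequence $a\to\infty$. The disturbances enter only through their sum, so $\Phi=I+\phi\mathbf 1^{\mathsf T}$ with $\phi(\infty)=0$. Thus, $\chi_{\mathcal F}=1+\sum_{j\in\mathcal F}\phi_j$, and (5) gives

$$
1+\sum_{j=1}^m\phi_j(a)=0. \tag{14}
$$

We work on the disc $|s|>1$, centered at $\infty$. If all $\phi_j$ were locally uniformly bounded along a subsequence, Schwarz's lemma would give $\phi_j(a)\to0$, contrary to (14). After relabeling and passing to a subsequence, we may therefore assume that $\chi_{\{1\}}$ has no locally uniformly bounded subsequence.

For $j>1$, apply Cartan's theorem to

$$
\chi_{\{1\}}+\chi_{\{j\}}-\chi_{\{1,j\}}-1=0.
$$

All four terms have modulus one at $\infty$. By the theorems of Montel and Hurwitz, the ratio of any two terms in one C-class is then locally uniformly bounded along a subsequence. Hence, $\chi_{\{1\}}$ and $-1$ cannot share a C-class.

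There must thus be two disjoint C-classes, and each has two terms because a singleton is never a C-class. The two terms of a class have opposite values at $\infty$. So $\chi_{\{1\}}$ is paired with $-\chi_{\{1,j\}}$, which means that $\phi_j/\chi_{\{1\}}\to0$ locally uniformly.

Pass to a subsequence on which this holds for all $j>1$. Dividing (14) by $\chi_{\{1\}}(a)$ gives $1+o(1)=0$, a contradiction. ∎

## Appendix VI: Proof of Theorem 7

*Necessity.* Stabilizability is clear. Let $N=\Phi-I$. We show by induction on $|\mathcal F|$ that $\det N_{\mathcal F\mathcal F}$ is identically zero for $1\le|\mathcal F|\le f$.

Let $I-\Delta$ have entries $\gamma_j$ on $\mathcal F$ and zeros elsewhere. By the induction hypothesis,

$$
\det\big(I+(I-\Delta)N\big)=1+\det N_{\mathcal F\mathcal F}\prod_{j\in\mathcal F}\gamma_j .
$$

If $\det N_{\mathcal F\mathcal F}$ were nonzero at a real point of $\Omega$, suitable real gains would make this expression vanish there, contrary to Lemma 1(a). Hence, this rational function vanishes on an interval, and so it is zero.

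Draw an arc $j\to i$ whenever $N_{ij}$ is not identically zero. A shortest directed cycle has no chords. The principal minor on its vertices is therefore, up to sign, the product of the entries along the cycle, which is nonzero. Thus, all cycles are longer than $f$.

It remains to verify (7). Pass to the quotient by the invariant subspace $\mathcal V_j$. Column $j$ of the matrix in (5) becomes $(sI-\bar A)^{-1}\bar b_j$. This function is stable and strictly proper, while all eigenvalues of $\bar A$ lie in $\Omega$. It must be zero, so $b_j\in\mathcal V_j$.

*Sufficiency.* By (7), there are real polynomials $c_{ij}$, which vanish unless $j\to i$, such that

$$
b_j+\sum_i c_{ij}(A)\,b_i\in\mathcal X_{\rm s}.
$$

The matrix $(sI-A)^{-1}\big(c_{ij}(s)I-c_{ij}(A)\big)$ is polynomial in $s$. Hence, $(sI-A)^{-1}\big(b_j+\sum_ic_{ij}(s)b_i\big)$ has no pole in $\Lambda$.

Use (I1) to find $N_{ij}\in q\mathcal R$ with $N_{ij}\equiv_\lambda c_{ij}$ for all $\lambda\in\Lambda$, and with $N_{ij}=0$ unless $j\to i$. Then, $\Phi=I+N$ satisfies the conditions of Lemma 1(b). The graph has no cycle of length at most $f$, so all nonempty principal minors of $N$ of order at most $f$ vanish. Therefore, $\det(I+(I-\Delta)N)=1$ for every admissible $\Delta$, and Lemma 1(a) completes the proof. ∎
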